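\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cU}{\mathcal U}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{\bf A complexity dichotomy for delayed stochastic recursive optimal control with constant-coefficient dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
We study the cost of computing, within $1/N$, the value of a delayed stochastic recursive optimal control problem. The state equation is $dX=b(v)dt+\sigma(v)dW$ with a finite control set, and the dimension, horizon and delay are fixed. The data are bounded and Lipschitz in time and state. The generator is independent of $z$; in $y$ it is continuous, monotone and of polynomial growth, but need not be Lipschitz. For costs with one pointwise delay shorter than the horizon, we classify these state equations. Without noise, the value is computable in polynomial time. If the control acts only on the drift, and only in the range of the noise, it is computable in randomized quasi-polynomial time. In every other case the problem is PSPACE-complete, and it is already hard for smooth non-recursive costs. As an application, we give one explicit scalar, uniformly nondegenerate problem with five lags whose value is PSPACE-complete as a function of the initial path. It has no near-optimal controllers of polynomial size unless PSPACE${}={}$MA.

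\medskip
\noindent{\bf Key words:} stochastic control with delay, recursive utility, non-Lipschitz generator, structure condition, PSPACE-completeness.

\medskip
\noindent{\bf AMS subject classifications.} 93E20, 68Q17, 60H10, 90C39.

\section{Introduction}

In a stochastic recursive control problem the cost is the solution of a backward stochastic differential equation (BSDE, for short). The subject goes back to Duffie--Epstein \cite{DE} and Peng \cite{Peng}. Pu--Zhang \cite{PZ} treated generators that are monotone but not Lipschitz, as Epstein--Zin utility requires. For systems with delay, the dynamic programming principle is due to Larssen \cite{Lar} for classical costs, to Chen--Wu \cite{CW} for Lipschitz generators, and to Wen--Wu--Zhang \cite{WWZ} for monotone ones. In each case the state is a segment of the path, and the Hamilton--Jacobi--Bellman equation lives on a function space.

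\medskip

Can such problems actually be solved? Wen--Wu--Zhang express the common view that the infinite-dimensional state makes most of them intractable in practice, and much work is aimed at this obstacle. Larssen--Risebro \cite{LR} and Federico--Tankov \cite{FT} looked for finite-dimensional reductions. Fuhrman--Masiero--Tessitore \cite{FMT} represented the value by a BSDE under the \emph{structure condition} that the control enters through the noise. Fischer--Nappo \cite{FN} obtained rates for time discretization, and Han--Hu \cite{HH} trained neural networks as controllers. Yet infinite dimension alone proves nothing. Guinn \cite{Gu} showed that a deterministic problem with one lag folds into a finite-dimensional one. Moreover, Lipschitz data with one lag can be tabulated within $1/N$ by polynomially many values. Lower bounds that count evaluations of the data, as in Chow--Tsitsiklis \cite{CT}, therefore cannot show intractability.

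\medskip

In this paper we locate the intractability. Consider
\begin{equation}\label{state}
dX(t)=b(v(t))dt+\sigma(v(t))dW(t),\quad t\in[0,T],\qquad X=\gamma\ \text{ on }[-\delta,0],
\end{equation}
where $v$ takes values in a finite set $U$. With $X_t=X(t+\cdot)|_{[-\delta,0]}$, the cost and the value are
\begin{equation}\label{bsde}
Y^v(t)=\Phi(X_T)+\int_t^Tg(s,X_s,Y^v(s),v(s))ds-\int_t^TZ^v(s)dW(s),\qquad u=\sup_vY^v(0).
\end{equation}
The data satisfy (A1)--(A3) below, which allow $g$ to be non-Lipschitz in $y$. Suppose that they involve only $X(t)$ and $X(t-\delta)$, and that $T>\delta$. Fix the state equation, and ask for $u$ within $1/N$. We prove the following (Corollary \ref{dich}).
\begin{itemize}
\item If $\sigma\equiv0$, time polynomial in $N$ suffices.
\item If the structure condition holds, randomized time $\exp(C\log^7N)$ suffices.
\item For every other state equation \eqref{state}, the problem is PSPACE-complete.
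\end{itemize}
The third statement is the main result. It covers $dX=v\,dW$ with two values of the volatility, however close, and any horizon longer than the delay. The hard costs are classical running costs in the unit ball of $C^k$. They satisfy the assumptions of \cite{CW,WWZ}, so the lower bound applies to the classes studied there. In particular, Guinn's reduction has no efficient stochastic counterpart in general, unless P${}={}$PSPACE. In Section \ref{app} we allow several lags and place the whole difficulty in the initial path of one fixed problem.

\medskip

The closest hardness results that we know concern discrete time. Papadimitriou \cite{Pa} introduced PSPACE-complete games against nature, and Condon--Feigenbaum--Lund--Shor \cite{CFLS} showed that they are hard even to approximate. Papadimitriou--Tsitsiklis \cite{PT86,PT87} treated decentralized and partially observed control. Walsh--Nouri--Li--Littman \cite{WNLL} proved NP-hardness for decision processes with delayed observations. We know of no earlier result of this kind for a fully observed diffusion with fixed dimension and horizon and a single lag.

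\medskip

There are two main difficulties. For the lower bound, the noise cannot be switched off, the coefficients cannot amplify a signal, and each instant of the past is read only once. We let the controller record decisions in the occupation measure of the path at a very fine scale, and read random coins at a coarser scale. One delay later, a short burst of control turns these records into the $\ell^1$ norm of a prescribed linear map. For the upper bound, $g$ has no prescribed modulus of continuity in $y$, whereas the bounds for Picard-type Monte Carlo methods \cite{BD,EHJK} grow exponentially with the Lipschitz constant. We mollify the generator, as in \cite{PZ,WWZ}, and follow the mollified solutions by Newton's method as the width decreases. The estimate behind this step is the generalized self-concordance of Bach \cite{Ba}, used in the supremum norm as in \cite{CMTV}.

\medskip

Section \ref{pre} fixes the setting. Section \ref{main} contains the main results, and Section \ref{app} the applications. The lemmas are proved in Section \ref{aux}.

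\section{Preliminaries}\label{pre}

Fix $n\ge1$, positive rationals $T,\delta$, and a finite set $U$. For $v\in U$, fix $b(v)\in\mathbb Q^n$ and a symmetric nonnegative definite $\sigma(v)\in\mathbb Q^{n\times n}$. Let $W$ be an $n$-dimensional Brownian motion with augmented natural filtration $(\cF_t)$. Let $\cU$ be the set of progressively measurable $U$-valued processes, and $\cU_\Delta$ the subset of those constant on each $[j\Delta,(j+1)\Delta)$. The structure condition is:
\begin{itemize}
\item[(S)] $\sigma$ does not depend on $v$, and $b(v)-b(v')\in\operatorname{Range}\sigma$ for all $v,v'\in U$.
\end{itemize}
Segments $\varphi\in C([-\delta,0];\R^n)$ carry the supremum norm. Fix integers $L,p\ge1$. We use the following assumptions.
\begin{itemize}
\item[(A1)] $|\Phi(\varphi)|\le L$ and $|g(t,\varphi,y,v)|\le L(1+|y|^p)$.
\item[(A2)] $\Phi$ and $g$ are $L$-Lipschitz in $(t,\varphi)$.
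\item[(A3)] $y\mapsto g(t,\varphi,y,v)-Ly$ is continuous and nonincreasing.
\item[(A4)] (One lag.) $\Phi$ and $g$ depend on $\varphi$ only through $\varphi(0)$ and $\varphi(-\delta)$.
\end{itemize}
Under (A1)--(A3), BSDE \eqref{bsde} is well posed and obeys the comparison theorem (Pardoux \cite{Par}). In particular $|Y^v|\le L(1+T)e^{LT}$.

An \emph{instance} consists of an integer $N\ge2$, data $g,\Phi$, and a piecewise linear $N$-Lipschitz path $\gamma$ whose rational vertices take at most $N$ bits to write. The task is to output $u$ within $1/N$. A randomized algorithm must succeed with probability at least $2/3$. The data are given by a subroutine that evaluates them within $1/K$ at rational arguments and piecewise linear paths. It runs in time polynomial in $N$, $K$ and the length of the arguments. Constants $C$, and the degrees of all polynomials, may depend on the fixed objects above.

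We call a class of instances \emph{PSPACE-hard} if every language in PSPACE admits a polynomial-time map from words to an instance (with $N$ in unary) and a rational $c$ such that
\begin{equation}\label{gap}
u\ge c+2/N\ \text{ for words in the language},\qquad u\le c-2/N\ \text{ for the others}.
\end{equation}
It is \emph{PSPACE-complete} if it can also be solved in space polynomial in $N$. Note that \eqref{gap} is preserved when $N$ is increased. See \cite{AB} for the complexity classes.

We quote two results.

\begin{prop}[Shamir \cite{Sh}; see {\cite[Chapter 8]{AB}}]\label{ip}
Every language in PSPACE has a protocol of the following kind. Polynomially many bits are revealed in order, each being either chosen by a prover or a fair coin, according to a fixed pattern. A polynomial-time test of the input word and these bits then accepts or rejects. For a word in the language, some prover is always accepted. For any other word, every prover is accepted with probability at most $1/2$.
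\end{prop}

\begin{prop}[Krylov \cite{Kr}]\label{kry}
Let $f:\R^n\to\R$ and $c:U\to\R$ be bounded by $K$, with $f$ $K$-Lipschitz. Let $\Delta\le1$, and let $\theta\le T$ be a multiple of $\Delta$. Then the suprema over $\cU$ and over $\cU_\Delta$ of
\begin{equation}\label{one}
\E\Big[f\Big(\int_0^\theta b(v)ds+\int_0^\theta\sigma(v)dW\Big)+\int_0^\theta c(v)ds\Big]
\end{equation}
differ by at most $C_K\Delta^{1/6}$.
\end{prop}

We also use an elementary fact. If $H:\R\to\R$ is continuous and nonincreasing, then $y=H(y)$ has a unique root $y_*$, the numbers $y-y_*$ and $y-H(y)$ have the same sign, and
\begin{equation}\label{root}
|y-y_*|\le|y-H(y)|,\qquad y\in\R.
\end{equation}

\section{Main results}\label{main}

\subsection{Hardness}

We start from a discrete problem. A \emph{sign game} is a matrix $A\in\{0,\pm1\}^{r\times d}$ together with a partition of $\{1,\dots,d\}$ into \emph{choices} and \emph{coins}. Put $Q_d(s)=|As|_1$ for $s\in\R^d$. Recursively, let $Q_{i-1}(s_1,\dots,s_{i-1})$ be the maximum of the two numbers $Q_i(s_1,\dots,s_{i-1},\pm1)$ if $i$ is a choice, and their average if $i$ is a coin. The value of the game is $Q_0$.

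\begin{lem}\label{game}
For every language in PSPACE there is a polynomial-time map from words to a sign game and an integer $c$ such that $Q_0=c$ for words in the language and $Q_0\le c-2$ for the others.
\end{lem}

In the rest of this subsection $T>\delta$, $\sigma\not\equiv0$, and (S) fails. There are two cases.

\smallskip
\emph{Case I: $\sigma$ depends on $v$.} A nonnegative definite matrix is determined by its square. Hence there is $e\in\Z^n$ for which $\alpha(v)=|\sigma(v)e|^2$ is not constant. Put $e'=e$.

\emph{Case II: $\sigma$ is constant.} There is $e\in\Z^n\cap\ker\sigma$ for which $\alpha(v)=e\cdot b(v)$ is not constant. Pick $e'\in\Z^n$ with $\sigma e'\ne0$.

\smallskip
In both cases write
\[
\alpha(v)=\bar\alpha+\beta w(v),\qquad \beta>0,\quad |w|\le1,\quad w(v_\pm)=\pm1,
\]
for suitable $v_\pm\in U$. Take $\gamma=0$ and put $R=e'\cdot X$. Under the action $v_+$, the process $R$ is a Brownian motion with drift and positive variance.

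Given a sign game and a large integer $M$, set
\[
\tau=M^{-4},\quad \ell=M^{-8},\quad h=M^{-14},\qquad I_i=[i\ell-h,i\ell],\quad I_*=[\delta-\tau,\delta].
\]
We take $M$ so large that $d\ell\le\min(\tau,T-\delta)$ and $4\tau\le\delta$. Let $D$ be the complement in $[0,T]$ of $I_*$ and of the intervals $I_i$ for which $i$ is a choice. Call a control \emph{restricted} if it equals $v_+$ on $D$.

Let $F(x)=\max(-1,\min(1,M\sin2\pi x))$. It has mean zero, and $|F|=1$ outside a fraction at most $1/M$ of its period. The $i$-th move of the game will be represented by
\[
S_i=\frac1h\int_{I_i}F_i(t,X(t))dt,\qquad
F_i(t,x)=\begin{cases}
F(M^5e'\cdot x),& i\text{ a coin},\\
(\bar\alpha/\beta)F(M^8e\cdot x),& i\text{ a choice, Case I},\\
F\big(M^{15}(e\cdot x-\bar\alpha t)\big),& i\text{ a choice, Case II}.
\end{cases}
\]
In the next two lemmas and their proofs, $O(\cdot)$ hides a factor that is polynomial in $d+r$ and independent of $M$ and of the control.

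\begin{lem}\label{write}
The supremum of $\E|AS|_1$ over restricted controls is $Q_0+O(1/M)$.
\end{lem}

We now produce $|AS|_1$ from a running cost with one lag. Let $\psi_i$ be the $1$-periodic Lipschitz function equal to $A_{ki}\sin2\pi rx$ on $[(k-1)/r,k/r]$, $1\le k\le r$. Let $\phi_i$ be the periodic mean-zero solution of $\phi_i''=\psi_i$. With $x_*=\alpha(v_+)(\delta-\tau)+\bar\alpha\tau$, put
\[
\rho_i(x)=\begin{cases}
2M^2\phi_i(Me\cdot x),&\text{Case I},\\
(2\pi\tau)^{-1}\psi_i(Me'\cdot x)\sin2\pi(e\cdot x-x_*),&\text{Case II},
\end{cases}
\]
and
\[
\Gamma=\frac1h\sum_{i=1}^d\int_{I_i}\rho_i(X(t+\delta))F_i(t,X(t))dt.
\]

\begin{lem}\label{read}
With both suprema taken over restricted controls,
\[
\sup\E\Gamma=\frac{2\beta}{\pi r}\sup\E|AS|_1+O(1/M).
\]
\end{lem}

\begin{thm}\label{hard}
Let $T>\delta$ and $\sigma\not\equiv0$, and suppose that (S) fails. Fix $k\ge1$. Consider the instances with $\gamma=0$ and
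\[
u=\sup_{v\in\cU}\E\int_0^TG(t,X(t),X(t-\delta),v(t))dt,
\]
where each $G(\cdot,v)$ is a trigonometric polynomial with rational coefficients, of degree and bit size at most $N$, and $\|G(\cdot,v)\|_{C^k}\le1$. This class is PSPACE-hard.
\end{thm}

\begin{proof}
Take the sign game of Lemma \ref{game}. In this proof, ``polynomial'' refers to $d+r$. By Lemmas \ref{write} and \ref{read}, a polynomial $M$ makes the restricted supremum of $\E\Gamma$ differ from $2\beta Q_0/(\pi r)$ by at most $\eta=\beta/(10r)$.

\medskip
\textbf{Step 1.} We remove the restriction. Let
\begin{equation}\label{G0}
G_0(t,x,x',v)=\frac1h\sum_i1_{I_i}(t-\delta)\rho_i(x)F_i(t-\delta,x')-\Lambda1_D(t)1_{v\ne v_+}.
\end{equation}
Its expected integral under a control $v$ is $\E\Gamma-\Lambda\mu$, where $\mu=\E|\{t\in D:v(t)\ne v_+\}|$. Replace $v$ by $v_+$ on $D$ and leave it unchanged elsewhere. This gives a restricted control whose state $X'$ satisfies $\E\sup|X-X'|\le C\sqrt\mu$. The functional $\Gamma$ is Lipschitz in the path, with a polynomial constant $K$. So the payoff of $v$ exceeds that of the restricted control by at most
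\[
CK\sqrt\mu-\Lambda\mu\le C^2K^2/(4\Lambda).
\]
A polynomial $\Lambda$ makes this at most $\eta$.

\medskip
\textbf{Step 2.} We smooth the cost. The function $G_0$ is $1$-periodic in each space variable; extend it $T$-periodically in $t$. It is polynomially bounded. It is also Lipschitz with a polynomial constant on each of polynomially many time intervals. Hence, for a polynomial $K'$ and all $z\in\R^{2n+1}$,
\[
\int_0^T\sup_{x,x',v}\big|G_0((t,x,x')+z,v)-G_0(t,x,x',v)\big|dt\le K'|z|.
\]
The Fej\'er kernel of degree $J$ has first absolute moment at most $C(\log J)/J$. Thus a Fej\'er mean $G$ of polynomial degree satisfies $\int_0^T\sup|G-G_0|dt\le\eta/2$. The dimension is fixed, so Riemann sums give its coefficients to any inverse polynomial accuracy in polynomial time. We round them to rationals at a further cost $\eta/2$.

The value for $G$ is now within $3\eta$ of $2\beta Q_0/(\pi r)$. For the two alternatives of Lemma \ref{game}, the latter numbers differ by at least $4\beta/(\pi r)>12\eta$. Finally, divide $G$ by a polynomial integer that exceeds its $C^k$ norm. The value is divided by the same integer, and \eqref{gap} holds for a rational threshold and a polynomial $N$.
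\end{proof}

\subsection{Algorithms and the dichotomy}

All three algorithms use one finite tree. Let $\Delta=T/m$ divide $\delta$, and let $\cA=m^{-2}\Z^n\cap[-1,1]^n$. Let $P^v$ be the law of $b(v)\Delta+\sigma(v)W(\Delta)$ rounded coordinatewise to $\cA$. Each $P^v(a)$ is the Gaussian measure of a polyhedron in $\R^n$, so a Riemann sum gives it within $1/K$ in time polynomial in $mK$.

A \emph{node} is a word $\omega=a_1\cdots a_j$ over $\cA$ with $j\le m$, and a \emph{leaf} if $j=m$. Continue $\gamma$ piecewise linearly with increments $a_1,\dots,a_j$, and let $\varphi_\omega$ be the segment at time $j\Delta$. For a function $f$ on nodes, write $E^vf(\omega)=\sum_aP^v(a)f(\omega a)$ and $\|f\|=\max|f|$.

\begin{lem}\label{tree}
Assume (A1)--(A3). There are $m\le N^C$, as large as any prescribed constant, and data $\hat g,\hat\Phi$ with the following properties. They are bounded by $C$, are $C$-Lipschitz in $\varphi$, can be evaluated from $g,\Phi$ with polynomial overhead, and inherit (A4) when it holds. The function $\hat g$ is nonincreasing in $y$ and $CN$-Lipschitz in $(t,y)$. The solution of
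\begin{equation}\label{rec}
V(\omega)=\max_{v\in U}\big\{E^vV(\omega)+\Delta\hat g(j\Delta,\varphi_\omega,V(\omega),v)\big\},\qquad V(\omega)=\hat\Phi(\varphi_\omega)\ \text{ on leaves},
\end{equation}
satisfies $\|V\|\le C$ and $|V(\emptyset)-u|\le1/(4N)$.
\end{lem}

The tree has exponential size. Under (S) we replace its $m$ nested expectations by polylogarithmically many. Fix $v_0\in U$ and write $E^0=E^{v_0}$. For a function $f$ on nodes put
\[
H_\omega(y)=\max_{v\in U}\big\{(E^v-E^0)f(\omega)+\Delta\hat g(j\Delta,\varphi_\omega,y,v)\big\}.
\]
Let $\cT f$ be the solution $y$ of $y(\omega)=E^0y(\omega)+H_\omega(y(\omega))$. Here and below the values on leaves are those in \eqref{rec}. Then $\cT V=V$.

\begin{lem}\label{picard}
Assume (S). If $f_0=0$ and $\|f_{k+1}-\cT f_k\|\le\eta$ for $k<K$, then $\|f_K-V\|\le C\sqrt m\,(2^{-K}+\eta)$.
\end{lem}

To compute $\cT f$, let $H^\eps_\omega$ be the convolution of $H_\omega$ with $(2\eps)^{-1}e^{-|y|/\eps}$, and put $\kappa^\eps_\omega=-(H^\eps_\omega)'\ge0$. For a function $z$ on nodes, the Newton step $\cN_\eps z$ is the solution $y$ of the linear equation
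\begin{equation}\label{newton}
y=E^0y+H^\eps(z)-\kappa^\eps(z)(y-z).
\end{equation}

\begin{lem}\label{path}
Suppose that $|H_\omega|\le B$ and $|\hat\Phi|\le B$, with $B\ge1$, and let $0<\eta<1$. Put
\[
\lambda=\lceil2\log(64mB/\eta)\rceil,\qquad \eps_k=4(m+1)B\Big(1-\frac1{16\lambda}\Big)^k,\qquad z_0=0,\quad z_{k+1}=\cN_{\eps_k}z_k.
\]
Let $k_*$ be the first index with $\eps_k\le\eta/(2\lambda)$. Then $k_*\le C\lambda^2$, $\|z_k\|\le2(m+1)B$ for $k\le k_*$, and $\|z_{k_*}-\cT f\|\le\eta$.
\end{lem}

\begin{thm}\label{alg}
Assume (A1)--(A3). Then $u$ can be computed within $1/N$
\begin{itemize}
\item[(a)] in space polynomial in $N$;
\item[(b)] in time polynomial in $N$, if (A4) holds and either $T\le\delta$ or $\sigma\equiv0$;
\item[(c)] in randomized time $\exp(C\log^7N)$, if (S) holds.
\end{itemize}
\end{thm}

\begin{proof}
By \eqref{root}, errors made at successive levels of \eqref{rec} at most add up. So in (a) and (b) it suffices to compute each probability, datum and root to inverse polynomial accuracy.

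\medskip
(a) Evaluate \eqref{rec} depth first. There are $m$ levels, and each needs polynomial storage.

\medskip
(b) If $T\le\delta$, the delayed argument is read from $\gamma$. Then $V(\omega)$ depends only on $j$ and $a_1+\dots+a_j$, which take polynomially many values.

If $\sigma\equiv0$, we use the folding of Guinn \cite{Gu}. Each $P^v$ is a point mass at some $a(v)$. Put $q=\delta/\Delta$, and $x_j=\gamma(j\Delta)$ for $j\le0$. Then $V(\emptyset)$ is the largest $y_0$ among the solutions of
\[
x_{j+1}=x_j+a(v_j),\qquad y_j=y_{j+1}+\Delta\hat g(j\Delta,x_j,x_{j-q},y_j,v_j),\qquad y_m=\hat\Phi(x_m,x_{m-q}),
\]
with $v_j\in U$. Round each $y_j$, by a fixed rule, to a grid of inverse polynomial mesh. Group the pairs $(x_j,y_j)$, $0\le j\le m$, into $q$ columns according to $j\bmod q$. A column has at most $T/\delta+1$ entries, so it has polynomially many possible values. Every constraint involves one column or two cyclically adjacent ones. For each value of column $0$, propagate the set of attainable values around the cycle and check whether it closes. This finds the largest $y_0$ in polynomial time.

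\medskip
(c) Take $\eta=1/(C'N\sqrt m)$ with $C'$ large. Perform $C\log N$ iterations of Lemma \ref{picard}, each by means of Lemma \ref{path}. By induction $\|f_k\|\le C\sqrt m$, so we may take $B=C\sqrt m$. We obtain a sequence of $J\le C\log^3N$ functions on nodes, the last of which is within $1/(4N)$ of $V$. All are bounded by $N^C$, and each has the form $\cN_\eps z$ with $\eps\ge N^{-C}$, where $z$ and $f$ are earlier members or zero.

Let $\omega=\omega_j,\omega_{j+1},\dots,\omega_m$ be a continuation of $\omega$ by independent letters of law $P^{v_0}$. Put $\zeta_i=z(\omega_i)$, $\kappa_i=\kappa^\eps_{\omega_i}(\zeta_i)$ and $\Pi_i=\prod_{l=j}^i(1+\kappa_l)^{-1}$. Solving \eqref{newton} gives
\[
\cN_\eps z(\omega)=\E\Big[\sum_{i=j}^{m-1}\Pi_i\big(H^\eps_{\omega_i}(\zeta_i)+\kappa_i\zeta_i\big)+\Pi_{m-1}\hat\Phi(\varphi_{\omega_m})\Big].
\]
The bracket uses at most $N^C$ values of $z$ and $f$. We clip all estimates of these values to their known ranges. On these ranges the bracket is bounded by $N^C$ and is $N^C$-Lipschitz. Indeed $0\le\kappa^\eps\le B/\eps$, and $\kappa^\eps$ is $B/\eps^2$-Lipschitz in $y$ and $1/\eps$-Lipschitz in $H$.

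Hence a Monte Carlo average gives $\cN_\eps z(\omega)$ with mean absolute error $\theta$, from $(N/\theta)^C$ estimates of earlier functions with mean absolute error $\theta N^{-C}$. The sampling and the quadratures for $H^\eps$ and $\kappa^\eps$ take time $(N/\theta)^C$. Start with $\theta=1/(8N)$ and recurse. The depth is at most $J$, and every required accuracy is at least $N^{-CJ}$. The total time is therefore $N^{CJ^2}\le\exp(C\log^7N)$. By Markov's inequality the sampling error is at most $1/(2N)$ with probability at least $3/4$.
\end{proof}

Theorems \ref{hard} and \ref{alg} give the classification.

\begin{cor}[Dichotomy]\label{dich}
Fix a state equation \eqref{state} and $T>\delta$, and consider all instances satisfying (A1)--(A4). If $\sigma\equiv0$, they can be solved in polynomial time. If (S) holds, they can be solved in randomized quasi-polynomial time. Otherwise they form a PSPACE-complete class.
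\end{cor}

Thus, unless all of PSPACE has randomized quasi-polynomial algorithms, such an algorithm exists for \eqref{state} if and only if $\sigma\equiv0$ or (S) holds.

\section{Applications}\label{app}

In Theorem \ref{hard} the cost varies with the instance. We now fix everything except the initial path. Let $n=1$, $T=2$, $\delta=9$, $U=\{1,2\}$ and $dX=v\,dW$. With $\chi(x)=|\sin\pi x|$, define
\begin{multline}\label{univ}
u_*(\gamma)=\sup_{v\in\cU}\E\int_0^2\Big[\chi\big(X(t)-X(t-3)\big)\,\chi\big(X(t-1)-X(t-5)\big)\sin X(t-7)\\
+v(t)\sin X(t-9)\Big]dt.
\end{multline}
This problem is scalar, autonomous and uniformly nondegenerate, and its cost is bounded and Lipschitz.

\begin{thm}\label{fixed}
Computing $u_*(\gamma)$ within $1/N$, for piecewise linear $N$-Lipschitz paths of bit size at most $N$ with $\sup|\gamma|\le1$, is PSPACE-complete.
\end{thm}

\begin{proof}
The upper bound is Theorem \ref{alg}(a). For hardness, apply Theorem \ref{hard} to $dX=v\,dW$ with lag $1$ and horizon $2$. Here $1_{v\ne v_+}=2-v$. Smoothing the two terms of \eqref{G0} separately, we get a hard cost of the form $G_1(t,x,x')+vG_2(t)$.

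The Fourier coefficients of $\chi$ are $2/(\pi(1-4k^2))$. Dividing by them gives a trigonometric polynomial $\varrho$, with polynomial $C^1$ norm, such that
\begin{equation}\label{conv}
G_1(t,x,x')=\int_0^1\!\!\int_0^1\varrho(t,a,a')\chi(x-a)\chi(x'-a')\,da\,da'.
\end{equation}
Choose a polynomial integer $B\ge2\max(1,\sup|\varrho|,\sup|G_2|)$. Divide $[0,2]$ into $K$ equal blocks. Divide each block into $K^2$ equal intervals, indexed by $a,a'\in\{0,1/K,\dots,1-1/K\}$. Put $\gamma=0$ on $[-1,0]$. For $t$ in the interval with index $(a,a')$ of the block starting at $t_l$, put
\[
\gamma(t-3)=a,\quad\gamma(t-5)=a',\quad\gamma(t-7)=\arcsin\frac{\varrho(t_l,a,a')}B,\quad\gamma(t-9)=\arcsin\frac{G_2(t_l)}B.
\]
These prescriptions concern disjoint parts of $[-9,-1]$.

Freezing $X(t)$ and $X(t-1)$ at the start of each block changes them by at most $CK^{-1/2}$ in mean, for every control. After freezing, $B$ times the block average of the first term in \eqref{univ} is a Riemann sum for \eqref{conv}. Hence $B$ times the payoff in \eqref{univ} differs from the payoff for $G_1+vG_2$ by at most a polynomial times $K^{-1/2}$, uniformly in the control. Round the values of $\gamma$ within $1/K$, and replace its jumps by linear pieces in $[-9,-1]$ of equal lengths adding up to $1/K$. This adds an error of at most $CB/K$. A polynomial $K$ therefore preserves an inverse polynomial gap.
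\end{proof}

One might hope that good controllers are small, even though they are hard to find. A \emph{digital controller of size $K$} samples $X$ at no more than $K$ equally spaced times and keeps at most $K$ binary digits of each sample. At each sampling time, a Boolean circuit with at most $K$ gates selects the next action from the time index and the samples so far. A finite-precision neural network, recurrent or not, is such a circuit, with polynomial overhead. Recall that MA is the class of languages with polynomial-size certificates that can be checked in randomized polynomial time. The next argument follows the one for partially observed decision processes in \cite{PT87}.

\begin{cor}
Suppose that for every instance in Theorem \ref{fixed} some digital controller of size $N^C$ has payoff at least $u_*(\gamma)-1/N$. Then PSPACE${}={}$MA.
\end{cor}

\begin{proof}
Use the controller as a certificate. By \eqref{gap}, some controller has payoff at least $c+1/N$ if the word is in the language, and all have payoff at most $c-2/N$ otherwise. The payoff can be estimated within $1/N$ by simulation in polynomial time. Rounding causes no difficulty, because each new sample is conditionally Gaussian with variance at least $N^{-C}$. Simulation with polynomially many digits thus reproduces all rounded samples, except with probability as small as any prescribed inverse polynomial. Hence PSPACE${}\subset{}$MA, and the reverse inclusion always holds.
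\end{proof}

\section{Proof of the auxiliary results}\label{aux}

\begin{proof}[Proof of Lemma \ref{game}]
Write the test of Proposition \ref{ip}, for the given word, as a circuit of NAND gates. After the protocol, let the prover choose one further bit for each gate. For bits $x,y,z$, Rosenberg's polynomial $xy-2(x+y)z+3z$ \cite{Ro} is a nonnegative integer that vanishes exactly when $z=xy$. Sum it over the gates, with $1-z$ the claimed output of the gate, and add one minus the output of the circuit. The resulting quadratic polynomial $P$ vanishes exactly when all gate values are correct and the test accepts. Its least expected value is $0$ for words in the language and at least $1/2$ otherwise.

Add an initial choice $s_0\in\{\pm1\}$, and write the $i$-th bit as $(1+s_0s_i)/2$. For either value of $s_0$ the game is unchanged. Now $-4P$ is an integer constant plus a sum of polynomially many terms $\pm s_is_j$ with $i\ne j$. Since $\pm s_is_j=|s_i\pm s_j|-1$ for signs, we get $-4P=|As|_1-c$, with one row of $A$ for each term.
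\end{proof}

The next two proofs use the following consequence of the Fourier series of the wrapped Gaussian. Suppose that the control equals $v_+$ on $[s,t]$ and that $k^2(t-s)\ge c_0M^2$ for a constant $c_0>0$. Then
\begin{equation}\label{unif}
\text{given }\cF_s,\text{ the density of }kR(t)\bmod1\text{ is }1+O(e^{-c_1M^2})
\end{equation}
uniformly, for a constant $c_1>0$.

\begin{proof}[Proof of Lemma \ref{write}]
\textbf{Step 1.} Let $i$ be a coin. The control equals $v_+$ on $[(i-1)\ell,i\ell]$, and $M^{10}\ell=M^2$. Let $\xi_i$ be the sign of $\sin(2\pi M^5R(i\ell))$. By \eqref{unif},
\[
\mathbb P(\xi_i=1\mid\cF_{(i-1)\ell})=\tfrac12+O(1/M),\qquad \mathbb P\big(F(M^5R(i\ell))\ne\xi_i\big)=O(1/M).
\]
The function $F(M^5\cdot)$ is $2\pi M^6$-Lipschitz and $\sqrt h=M^{-7}$. Therefore $\E|S_i-\xi_i|=O(1/M)$.

\medskip
\textbf{Step 2.} Let $i$ be a choice. We claim two things.
\begin{itemize}
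\item[(i)] For every control there is an $\cF_{i\ell}$-measurable $\xi_i\in[-1,1]$ with $\E|S_i-\xi_i|=O(1/M)$.
\item[(ii)] Given the earlier control and an $\cF_{(i-1)\ell}$-measurable sign $s$, some control on $I_i$ gives $\E|S_i-s|=O(1/M)$.
\end{itemize}

In Case II take $\xi_i=S_i$ for (i). The argument of $F$ moves with velocity $M^{15}\beta w(v)$. Under $v_+$ it reaches the middle of an interval where $F=s$ within time $h/(\beta M)$. Alternating $v_+$ and $v_-$ fast enough keeps it in that interval. This proves (ii).

In Case I, let $f$ be continuous and $1$-periodic, with $|f|\le1$ and mean $\bar f$. Take a periodic $f_2$ with $f_2''=f-\bar f$ and apply It\^o's formula to $f_2(M^8R)$ on $I_i$. Since $d\langle R\rangle=\alpha(v)dt$, we obtain
\begin{equation}\label{avg}
\E\Big|\frac1h\int_{I_i}\big(f(M^8R)-\bar f\big)\alpha(v)dt\Big|\le\frac{C(1+M^8\sqrt h)}{M^{16}h}\le\frac CM.
\end{equation}
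With $f=F$ and $\alpha=\bar\alpha+\beta w$, this proves (i) for
\[
\xi_i=-\frac1h\int_{I_i}w(v)F(M^8R)dt.
\]
For (ii), divide $I_i$ into short steps. Use $v_-$ during a step if $sF(M^8R)=1$ at its start, and $v_+$ otherwise. Choose a continuous periodic $f$ with $1_{\{|F|<1\}}\le f\le1$ and $\bar f\le2/M$. At the start of each step,
\[
0\le1+s\,w(v)F(M^8R)\le2f(M^8R)\,\alpha(v)/\alpha(v_+).
\]
During the step the upper bound holds up to an error whose mean tends to zero with the mesh. The average of the middle term over $I_i$ is $1-s\xi_i=|\xi_i-s|$. For a small enough mesh, \eqref{avg} gives $\E|\xi_i-s|=O(1/M)$, and (ii) follows.

\medskip
\textbf{Step 3.} Each $Q_i$ is convex, and is $O(1)$ on the unit cube. Take any restricted control. If $i$ is a choice, convexity gives $Q_i(\xi_1,\dots,\xi_i)\le Q_{i-1}(\xi_1,\dots,\xi_{i-1})$. If $i$ is a coin, the expectations of these two quantities differ by $O(1/M)$, by Step 1. Hence
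\[
\E|AS|_1=\E Q_d(\xi)+O(1/M)\le Q_0+O(1/M).
\]
Conversely, at each choice let $\xi_i$ be a sign that maximizes $Q_i(\xi_1,\dots,\xi_{i-1},\cdot)$, and use (ii). Then the inequality for choices is an equality, which gives the lower bound.
\end{proof}

\begin{proof}[Proof of Lemma \ref{read}]
Put $\Theta=MR(\delta-\tau)$, $\bar w=\tau^{-1}\int_{I_*}w(v)dt$, $\psi_S=\sum_iS_i\psi_i$ and $\phi_S=\sum_iS_i\phi_i$. The vector $S$ is bounded and $\cF_{d\ell}$-measurable. The control equals $v_+$ on $[d\ell,\delta-\tau]$, an interval of length at least $\delta/2$. By \eqref{unif}, up to errors $O(e^{-c_1M^2})$,
\begin{equation}\label{means}
\E\phi_S(\Theta)=0,\qquad\E\psi_S(\Theta)=0,\qquad\E|\psi_S(\Theta)|=\E\int_0^1|\psi_S|dx=\frac2{\pi r}\E|AS|_1.
\end{equation}
We claim that every restricted control satisfies
\begin{equation}\label{key}
\E\Gamma=\beta\,\E[\bar w\,\psi_S(\Theta)]+O(1/M).
\end{equation}

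In Case I, $\rho_i$ is $O(M^3)$-Lipschitz, and $\E|X(t+\delta)-X(\delta)|=O(M^{-4})$ for $0\le t\le d\ell$. Thus $\E\Gamma=2M^2\E\phi_S(MR(\delta))+O(1/M)$. It\^o's formula on $I_*$ gives
\[
2M^2\E\phi_S(MR(\delta))=2M^2\E\phi_S(\Theta)+O(M^3\tau)+\frac1\tau\E\int_{I_*}\alpha(v)\psi_S(MR(t))dt.
\]
In the last integral we may replace $MR(t)$ by $\Theta$, at a cost $O(M\sqrt\tau)=O(1/M)$. Then \eqref{key} follows from $\alpha=\bar\alpha+\beta w$ and \eqref{means}.

In Case II, $e\cdot X(t)=\int_0^t\alpha(v)ds$. For $t\in[\delta,\delta+d\ell]$ this equals $x_*+\beta\bar w\tau+O(\ell)$. Therefore
\[
\rho_i(X(t))=\psi_i(MR(t))\big(\beta\bar w+O(1/M)\big).
\]
Since $\E|MR(t)-\Theta|=O(1/M)$, we again get \eqref{key}.

Finally, $\bar w\psi_S(\Theta)\le|\psi_S(\Theta)|$. Equality holds if on $I_*$ we use $v_+$ or $v_-$ according to the sign of $\psi_S(\Theta)$. This choice is adapted and does not affect $S$. The lemma follows from \eqref{means} and \eqref{key}.
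\end{proof}

\begin{proof}[Proof of Lemma \ref{tree}]
\textbf{Step 1.} We modify the data. Project the argument $y$ of $g$ onto a fixed interval that contains all values of $Y^v$. This preserves (A2), (A3) and the solutions, and makes $g$ bounded. Let $g^\eta$ be its linear interpolant in $y$ on $\eta\Z$. By (A3),
\[
g(y+\eta)-L\eta\le g^\eta(y)\le g(y-\eta)+L\eta.
\]
The comparison theorem, applied after a shift by $\pm\eta$, shows that the solutions for $g$ and $g^\eta$ differ by at most $C\eta$. Take $\eta=1/(C'N)$ so that this is at most $1/(8N)$.

The substitution $Y\mapsto e^{Lt}Y$ leaves $Y(0)$ unchanged. It gives the terminal value $\hat\Phi=e^{LT}\Phi$ and the nonincreasing generator $e^{Lt}g^\eta(t,\varphi,e^{-Lt}y,v)-Ly$. Projecting $y$ once more gives $\hat g$ with the stated properties. Below, $(Y^v,Z^v)$ refers to these data.

\medskip
\textbf{Step 2.} We discretize the BSDE for a fixed $v\in\cU$. Let $\theta\le1$ divide $T$, and put $t_j=j\theta$. Let $\bar X$ equal $\gamma$ on $[-\delta,0]$ and interpolate the values $X(t_j)$ linearly. Starting from $\hat\Phi(\bar X_T)$, define
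\begin{equation}\label{impl}
Y_j^{\theta,v}=\E\Big[Y_{j+1}^{\theta,v}+\int_{t_j}^{t_{j+1}}\hat g(t_j,\bar X_{t_j},Y_j^{\theta,v},v(s))ds\,\Big|\,\cF_{t_j}\Big].
\end{equation}
Fourth moments of the oscillations of $X$ give $\E\|X_s-\bar X_{t_j}\|\le C(N\theta+\theta^{1/4})$ for $s\in[t_j,t_{j+1}]$. Since the data are bounded, $\E\int_0^T|Z^v|^2ds\le C$, and so
\[
\sum_j\E\int_{t_j}^{t_{j+1}}|Y^v(s)-Y^v(t_j)|ds\le C\sqrt\theta.
\]
Thus $Y^v(t_j)$ satisfies \eqref{impl} and its terminal condition up to residuals whose $L^1$ norms add up to at most $CN\theta^{1/4}$. By \eqref{root} and backward induction,
\begin{equation}\label{disc}
|Y^v(0)-Y_0^{\theta,v}|\le CN\theta^{1/4}\qquad\text{for all }v\in\cU.
\end{equation}

\textbf{Step 3.} We pass to piecewise constant controls. Let $\mathcal S[f,c]$ be the supremum of \eqref{one} over $\cU$. For increments $\xi=(\xi_1,\dots,\xi_j)$, with interpolated segment $\varphi_\xi$, define
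\[
V_j(\xi)=\mathcal S\big[V_{j+1}(\xi,\cdot),\ \hat g(t_j,\varphi_\xi,V_j(\xi),\cdot)\big],
\]
starting from $\hat\Phi(\varphi_\xi)$. Changing one increment by $a$ changes the path by at most $|a|$. By \eqref{root} and induction, $V_j$ is therefore bounded by $C$ and $C$-Lipschitz in each increment.

We have $V_0=\sup_{\cU}Y_0^{\theta,v}$. Indeed, conditionally on $\cF_{t_j}$, any control is admissible for the shifted Brownian motion. So $Y_j^{\theta,v}\le V_j$ by backward induction. Conversely, partition the space of past increments into small cubes, and use on each cube one nearly optimal control in $\mathcal S$. By Lipschitz continuity and \eqref{root}, the concatenated control brings $Y_0^{\theta,v}$ arbitrarily close to $V_0$.

The same argument applies to $\cU_\Delta$ when $\Delta$ divides $\theta$. Using Proposition \ref{kry} at each of the $T/\theta$ steps, and then \eqref{disc}, we obtain
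\[
0\le\sup_{\cU}Y^v(0)-\sup_{\cU_\Delta}Y^v(0)\le CN\theta^{1/4}+C\Delta^{1/6}/\theta.
\]

\textbf{Step 4.} Now apply \eqref{disc} and the recursion of Step 3 with time step $\Delta$ to the class $\cU_\Delta$. They show that $\sup_{\cU_\Delta}Y^v(0)$ is within $CN\Delta^{1/4}$ of the solution of \eqref{rec} with unrounded Gaussian increments. Rounding an increment to $\cA$ moves it by at most $C\Delta^2$ in mean. By the Lipschitz bound, all $m$ roundings together change the solution by at most $C\Delta$. Taking $\theta$ and then $\Delta$ to be suitable inverse polynomials in $N$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{picard}]
By (S), $b(v)-b(v_0)=\sigma\vartheta_v$ for some $\vartheta_v\in\R^n$. The laws $P^v$ and $P^{v_0}$ are images under one map of the laws of $W(\Delta)+\vartheta_v\Delta$ and $W(\Delta)$. The likelihood ratio of the latter two has variance $e^{|\vartheta_v|^2\Delta}-1\le C_0\Delta$. Writing $\Var f=E^0(f^2)-(E^0f)^2$, we get $|(E^v-E^0)f|^2\le C_0\Delta\Var f$.

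Put $D_0=f-V$ and $D_1=\cT f-V$. By \eqref{root},
\[
|D_1|\le|E^0D_1|+(C_0\Delta\Var D_0)^{1/2}.
\]
Let $c=8C_0$. We may assume that $c\Delta\le1$. Young's inequality gives
\[
D_1^2+\Var D_1\le(1+c\Delta)E^0(D_1^2)+\tfrac14\Var D_0.
\]
Define the seminorm
\[
\|f\|_*^2=\max_{\omega}\ \E\sum_{i=j}^{m-1}(1+c\Delta)^i\Var f(\omega_i),
\]
where $\omega=\omega_j,\omega_{j+1},\dots$ is a random continuation with letters of law $P^{v_0}$. Multiply the preceding inequality by $(1+c\Delta)^i$ and sum along the continuation. Since $D_1=0$ on leaves, we obtain $\max(\|D_1\|,\|D_1\|_*)\le\frac12\|D_0\|_*$. Also $\|f\|_*\le C\sqrt m\|f\|$. Hence
\[
\|f_{k+1}-V\|_*\le\tfrac12\|f_k-V\|_*+C\sqrt m\,\eta,\qquad\|f_{k+1}-V\|\le\tfrac12\|f_k-V\|_*+\eta,
\]
and the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{path}]
For $\eps\ge0$ let $y^\eps$ solve $y=E^0y+H^\eps(y)$, with $H^0=H$. Then $y^0=\cT f$ and $\|y^\eps\|\le(m+1)B$.

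\medskip
\textbf{Step 1.} Write $H^\eps(y)=\E H(y+\eps\zeta)$, where $\zeta$ has density $e^{-|x|}/2$. Splitting according to $|\zeta|\le\lambda$ and using monotonicity gives
\[
H^{\eps'}(y)\le H^\eps(y-\lambda|\eps-\eps'|)+2Be^{-\lambda}.
\]
So $y^\eps+\lambda|\eps-\eps'|+2(m-j)Be^{-\lambda}$, where $j$ is the depth of the node, is a supersolution of the equation for $y^{\eps'}$. The choice of $\lambda$ ensures that $2mBe^{-\lambda}\le\eta/(32\lambda)$. By backward induction and symmetry,
\begin{equation}\label{speed}
\|y^\eps-y^{\eps'}\|\le\lambda|\eps-\eps'|+\frac\eta{32\lambda}.
\end{equation}

\textbf{Step 2.} The function $\kappa^\eps$ is the convolution of the positive measure $-dH$ with $(2\eps)^{-1}e^{-|y|/\eps}$. Hence $\kappa^\eps(y')\le e^{|y-y'|/\eps}\kappa^\eps(y)$ for all $y,y'$. Suppose that $\|z-y^\eps\|\le\eps$, and put $D_1=\cN_\eps z-y^\eps$. By \eqref{newton},
\[
(1+\kappa^\eps(z))D_1=E^0D_1+\int_{y^\eps}^z\big(\kappa^\eps(z)-\kappa^\eps(s)\big)ds.
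\]
Since $e^x-1\le2x$ on $[0,1]$, the integral is at most $\kappa^\eps(z)\|z-y^\eps\|^2/\eps$ in absolute value. Backward induction from the leaves gives
\begin{equation}\label{quad}
\|\cN_\eps z-y^\eps\|\le\|z-y^\eps\|^2/\eps.
\end{equation}

\textbf{Step 3.} We show that $\|z_k-y^{\eps_k}\|\le\eps_k/4$ for $k\le k_*$. This holds for $k=0$. If it holds for some $k<k_*$, then $\eps_k>\eta/(2\lambda)$, and \eqref{quad} and \eqref{speed} give
\[
\|z_{k+1}-y^{\eps_{k+1}}\|\le\frac{\eps_k}{16}+\frac{\eps_k}{16}+\frac{\eps_k}{16}\le\frac{\eps_{k+1}}4.
\]
In particular $\|z_k\|\le2(m+1)B$. By \eqref{speed} with $\eps'=0$,
\[
\|z_{k_*}-y^0\|\le(\lambda+\tfrac14)\eps_{k_*}+\frac\eta{32\lambda}\le\eta.
\]
Finally $k_*\le1+16\lambda\log(2\lambda\eps_0/\eta)\le C\lambda^2$.
\end{proof}

\section{Conclusion}

For constant-coefficient dynamics with finitely many actions and one lag shorter than the horizon, two classical devices give fast algorithms: folding time when there is no noise, and changing the measure under the structure condition. Both work for generators that are merely continuous and monotone in $y$. When neither applies, computing the value is PSPACE-complete, even for smooth classical costs. The lower bounds hold for every larger class of models, including that of \cite{WWZ}. The algorithms are proved only for the dynamics \eqref{state} and for generators independent of $z$, and their exponents are far from practical. We do not know whether the quasi-polynomial bound under (S) can be made polynomial when there is one lag.

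\end{document}
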